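# A hydrodynamic hole probability for attractive Hubbard fermions, and a jump at zero coupling for the dilute gas in $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a free Fermi gas at temperature $T\sim 1/R$, the probability that a ball of radius $R$ is empty was recently predicted to decay as $\exp[-(k_FR)^{d+1}\Phi_d(u)]$, with $u=2RT/k_F$. We ask whether this rate survives interactions. We consider the spin-balanced Hubbard model in a periodic box of side $L$, with a convex hole and an inverse temperature both proportional to $L$. For every attractive coupling and every dimension, we prove that the decay rate is the action of a hydrodynamic instanton built from the exact pressure. As the attraction is switched off, the rate tends to the instanton action of the ideal gas. The same value is approached for weak repulsion, outside a small set of couplings. For $d\ge2$, a spherical hole, low density and a large box, we prove that free fermions have a strictly larger rate at every $u>0$. In that regime the rate is therefore discontinuous at zero coupling.

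---

The Pauli principle makes a Fermi gas rigid, so that large empty regions are extremely rare. Their probability, the hole probability, involves correlations of all orders. It can now be measured with quantum gas microscopes [1].

For free fermions at zero temperature, the logarithm of the hole probability of a ball is of order $R^{d+1}$ [2], with a constant computed in [3]. Del Vecchio Del Vecchio, Le Doussal and Schehr [4] extended this to low temperature by a Coulomb gas method. They obtained
$$
\log P(R,T)\simeq -z^{d+1}\Phi_d(u),\qquad z=k_FR,\quad u=2RT/k_F, \tag{1}
$$
with an explicit function $\Phi_d$ that is singular at $u=2/\pi$. The case $d=1$ was proved by Xu [5]. Ref. [4] leaves open whether $\Phi_d$ is universal in higher dimension, how interactions and the shape of the hole affect it, and how it is related to a limit shape in space-time.

The limit shape picture comes from the hydrodynamic approach of Abanov [6]. There one postulates that the hole is created by a single fluid flow in imaginary time, the emptiness instanton. This instanton has been computed for many one-dimensional fluids [7] and agrees with known results for the XXZ chain [8]. Related variational principles are theorems for planar dimers [9], and bounds of order $R^{d+1}$ are known for XXZ models in higher dimension [10]. For fermions in $d\ge2$ the world lines carry signs, and we know of no earlier microscopic derivation.

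Here we prove the hydrodynamic prediction for attractive lattice fermions, and we show that it fails for a spherical hole in the free gas when $d\ge2$. We set $m=\hbar=k_B=1$. On the lattice $(\mathbb Z/L\mathbb Z)^d$ let
$$
H=\sum_{k,\sigma}(\epsilon(k)-\mu)\,c^\dagger_{k\sigma}c_{k\sigma}+U\sum_x n_{x\uparrow}n_{x\downarrow},\qquad \epsilon(k)=\sum_{i=1}^d(1-\cos k_i). \tag{2}
$$
Let $\Lambda$ be an open convex set containing $0$, with closure inside $(-\frac12,\frac12)^d$. The hole probability is
$$
P_U=\frac{{\rm Tr}\,\Pi e^{-\beta H}}{{\rm Tr}\,e^{-\beta H}},\qquad \Pi=\prod_{x\in L\Lambda}e_x,\qquad e_x=(1-n_{x\uparrow})(1-n_{x\downarrow}).
$$
The regime of Eq. (1) corresponds to $L\to\infty$ with $\beta/L\to b\in(0,\infty)$.

Let $H(a,A)$ be obtained from $H$ by changing $\mu$ to $\mu+a$ and multiplying the amplitude of a jump in direction $\pm i$ by $e^{\pm A_i}$. Thus $A\in\mathbb R^d$ is an imaginary vector potential [11]. Define the pressure and the instanton action by
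$$
p_U(a,A)=\lim_{L\to\infty}L^{-d-1}\log{\rm Tr}\,e^{-LH(a,A)}, \tag{3}
$$
$$
\Psi_U=\sup_W\int_0^b\! d\tau\int_{\mathbb T^d}\! dx\,\big[p_U(0,0)-p_U(\partial_\tau W,\nabla W)\big]. \tag{4}
$$
Here $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The supremum is over *admissible* $W$: smooth functions on $\mathbb T^d\times[0,b]$ whose jump $W(\cdot,b)-W(\cdot,0)$ has compact support in $\Lambda$.

One can read $W$ as a velocity potential. Formally, the stationarity conditions for (4) say that $\rho=\partial_ap_U$ and $j=\partial_Ap_U$ obey the continuity equation, with $\rho=0$ on $\Lambda$ at $\tau=0$. Our results are the following.

**(i) Any attraction.** *For every $d\ge1$, $U<0$ and $\mu\in\mathbb R$, the limit (3) exists and is convex in $(a,A)$, and*
$$
\lim_{L\to\infty}-L^{-d-1}\log P_U=\Psi_U. \tag{5}
$$

**(ii) Weak coupling of either sign.** *Let $\Psi_{\rm id}$ be given by (4) with the ideal gas pressure*
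$$
p_{\rm id}(a,A)=2\int_{[-\pi,\pi]^d}\frac{d^dk}{(2\pi)^d}\Big(\mu+a-\sum_i(1-\cosh A_i\cos k_i)\Big)_+ .
$$
*Then $|\Psi_U-\Psi_{\rm id}|\le2b|U|$ for $U<0$. Moreover, given $U_0>0$ and $0<\eta<\frac12$, for all large $L$ one has*
$$
\big|-L^{-d-1}\log P_U-\Psi_{\rm id}\big|\le C\,b\,U_0\log(1/\eta) \tag{6}
$$
*for all $U\in[0,U_0]$ outside an $L$-dependent set of measure at most $\eta U_0$. The constant $C$ is absolute.*

To compare with (1), take $\mu=k_F^2/2$, a ball $\Lambda$ of radius $r$, $R=rL$ and $\beta=2R/(uk_F)$. The rate per spin component is $\phi_U=-\log P_U/(2z^{d+1})$. The instanton action of the continuum ideal gas is
$$
{\cal S}_d(u)=\min_{\rho,j}\int_0^{2/u}\!d\tau\int_{\mathbb R^d}\!dx\;{\cal L}(\rho,j),\qquad {\cal L}=\frac{|j|^2}{2\rho}+{\cal E}(\rho)-{\cal E}(\rho_0)-\frac{\rho-\rho_0}2 . \tag{7}
$$
Here ${\cal E}(\rho)=\frac{d}{2(d+2)}\rho\,(\rho/\rho_0)^{2/d}$ and $\rho_0=V_d/(2\pi)^d$, with $V_d$ the volume of the open unit ball $\mathbb B$. The minimum is over time-periodic solutions of $\partial_\tau\rho+\nabla\cdot j=0$ with $\rho=0$ on $\mathbb B$ at $\tau=0$.

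**(iii) A jump at zero coupling.** *For every $d\ge2$ and $u>0$ there is $c>0$ with the following property. Given $\varepsilon>0$, if $k_F$ is small enough, and then $r$ is small enough,*
$$
\Big|\lim_{U\uparrow0}\lim_{L\to\infty}\phi_U-{\cal S}_d(u)\Big|\le\varepsilon,\qquad\text{while}\qquad\liminf_{L\to\infty}\phi_0\ge{\cal S}_d(u)+c. \tag{8}
$$
*The spinless continuum free gas at chemical potential $k_F^2/2$ also satisfies $\liminf_{z\to\infty}-z^{-d-1}\log P(R,T)\ge{\cal S}_d(u)+c$.*

Thus for $d\ge2$ the free rate in (1) is not the weak coupling limit of the Hubbard rate, and it is not the action of a single ideal fluid. In the regime of (iii), a small enough attraction makes the hole *more* likely, by a factor at least $e^{cz^{d+1}}$. By (ii), so do most small repulsive couplings. The interpretation is that free fermions conserve their individual angular momenta, so each angular sector chooses its own flow. Interactions force a common velocity field.

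We now outline the derivation. Complete proofs are in the Supplementary Material.

For $U<0$, the numerator of $P_U$ is the mean square of a real determinant on the space-time lattice. This determinant does not change when its matrix is conjugated by $e^{w}$, for any real function $w$. Adding a small pairing field $\Delta$ breaks this invariance and gives an upper bound $e^{F_\Delta(w)}$, with $F_\Delta$ convex and nearly local.

The central step is that this bound becomes sharp after minimizing over $w$. A Lee–Yang property bounds $\inf_we^{F_\Delta(w)}$ by the same numerator with slightly more attraction. For $U<0$ this extra attraction costs little, whereas for $U=0$ it need not. Convexity then allows us to smooth $w$, and (4) follows.

For weak repulsion we use that the numerator is an entire function of $U$. It obeys the hydrodynamic upper bound for complex $U$ and nearly saturates it at a negative $U$. It therefore cannot be much smaller at most nearby positive $U$.

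For (iii) we note that free particles with angular momentum above $k_FR$ classically miss the hole. Their sectors can be dropped from the upper bound, while a single fluid has to move them too.

Several questions remain. We have determined rates at fixed $b$ and have not proved convergence of space-time density profiles. We do not know whether ${\cal S}_d(u)$ has a transition like that of $\Phi_d$, or whether (6) holds for every fixed small $U>0$. Our lower bound also needs two balanced spin components, so interacting spinless fermions are not covered.

## End Matter

### Earlier ideas used in the proofs

The determinantal representation, and its positivity for $U<0$, go back to [12]. The preservation of zero-free regions under $1+g\partial_X\partial_Y$ is due to Lieb and Sokal, and averaging determinants with such operators follows Marcus, Spielman and Srivastava [13]. A Lee–Yang theorem for the attractive Hubbard model in a pairing field was recently proved in [14]. We prove directly the space-time version that we need.

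Inequality (S7) below is a capacity bound of the type introduced by Gurvits and extended in [15]. Upper bounds by complex gauge transformations are those of McBryan–Spencer and Koma–Tasaki [16]. The idea that a weak random perturbation restores a Weyl-type formula for a non-Hermitian determinant appears in [17] and guided this work.

---

# Supplementary Material

We write $Z(\Lambda)={\rm Tr}\,\Pi e^{-\beta H}$ and $\partial W=(\partial_\tau W,\nabla W)$. Constants $C$ do not depend on $L$. For real $U$, the operator $H$ is Hermitian with $\|H\|\le CL^d$, so
$$
|\partial_\beta\log Z(\Lambda)|\le CL^d. \tag{S1}
$$
In Secs. I and II we take $U<0$ and, as (S1) allows, $\beta$ an integer.

## I. From the Hubbard model to a convex problem

In this section $H$ may be any $H(a,A)$, and $\Lambda$ may be empty.

### A. Determinantal representation

Let $h$ be the real one-body matrix of $H$. Put independent Poisson marks of rate $|U|/4$ on the time line of each site. Let $B_t$ be the one-body propagator from time $t$ to $t+1$ with generator $-h+|U|/2$, where at each mark the wave function changes sign at the marked site. Thus $B_t(x',x)$ is a sum over paths, with positive weights multiplied by $(-1)^{\text{marks met}}$.

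We have $(-1)^{n_\uparrow+n_\downarrow}-1=4n_\uparrow n_\downarrow-2n_\uparrow-2n_\downarrow$. Hence the second quantization of $B_t$, acting on both spins, has average $e^{-H}$.

Let $\mathbb V=(\mathbb Z/L)^d\times\mathbb Z/\beta$. Let $D$ be the matrix on $\mathbb V$ with unit diagonal and with entry $-B_t(x',x)$ in row $(x',t+1)$ and column $(x,t)$. The sign of this entry is reversed for $t=\beta-1$. Write $D(I|J)$ for the minor with rows $I$ and columns $J$ deleted.

For $S\subset\mathbb V$, let $Z[S]$ be the trace of $e^{-\beta H}$ with $e_x$ inserted at time $t$ for each $(x,t)\in S$. Let $\chi_t$ project onto the sites not in $S$ at time $t$. Then $D(S|S)=\det(1+B_{\beta-1}\chi_{\beta-1}\cdots B_0\chi_0)$ is the Fock space trace for one spin, so
$$
Z[S]=\mathbb E\,D(S|S)^2. \tag{S2}
$$

For $0<\Delta<1$ and $w:\mathbb V\to\mathbb R$, let $M(v',v)=e^{w(v')-w(v)}D(v',v)$ for $v,v'\notin S$, and define
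$$
F_\Delta(S,w)=\log\mathbb E\det(\Delta^2+M^TM). \tag{S3}
$$
By the Cauchy–Binet formula, $e^{F_\Delta(S,w)}=f_S(\Delta e^{-2w},\Delta e^{2w})$, where
$$
f_S(X,Y)=\sum_{I,J\subset\mathbb V\setminus S,\ |I|=|J|}X^IY^J\;\mathbb E\,D(S\cup I|S\cup J)^2 \tag{S4}
$$
and $X^I=\prod_{v\in I}X_v$.

It follows that $F_\Delta$ is convex in $w$ and increasing in $\Delta$. It is unchanged by adding a constant to $w$, or by translating $S$ and $w$ together. Keeping only some terms of (S4) gives, for $S'\supset S$,
$$
F_\Delta(S,w)\ge\log Z[S],\qquad F_\Delta(S,w)\ge F_\Delta(S',w)+2|S'\setminus S|\log\Delta. \tag{S5}
$$
In particular $F_\Delta\ge2|\mathbb V|\log\Delta$.

**Proposition 1.** *Let $S_\Lambda$ be the set of vertices $(x,0)$ with $x\in L\Lambda$. There is $\varepsilon(\Delta)$, independent of $L,\beta,\Lambda$ and tending to $0$ with $\Delta$, such that*
$$
\log Z(\Lambda)\le\inf_wF_\Delta(S_\Lambda,w)\le\log Z(\Lambda)+\varepsilon(\Delta)|\mathbb V|. \tag{S6}
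$$

The first inequality is (S5). We prove the second in the next two subsections.

### B. Lee–Yang property and capacity bound

Call a polynomial *stable* if it is identically zero, or has no zero at which all variables have positive real part. All polynomials below are affine in each variable. By Hurwitz's theorem, stability is preserved by limits, by setting a variable to $0$, and by differentiation, since $\partial_Xf=\lim_{X\to+\infty}f/X$.

It is also preserved by $1+g\partial_X\partial_Y$ for $g\ge0$. Indeed, suppose $\partial_Xf\not\equiv0$ and write
$$
\frac{\partial_X\partial_Yf}{f}=\frac{\partial_Y\partial_Xf}{\partial_Xf}\cdot\frac{\partial_Xf}{f}.
$$
Each factor is the logarithmic derivative of an affine function without zeros in the right half-plane. So it vanishes or has positive real part, and the product is never a negative real number.

**The polynomial $f_S$ is stable.** For any real matrix $D_0$ and diagonal matrices $X,Y$,
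$$
\sum_{|I|=|J|}X^IY^JD_0(I|J)^2=\det\begin{pmatrix}X&D_0\\-D_0^T&Y\end{pmatrix}.
$$
This is stable, because the block matrix has positive definite Hermitian part. Now add to the diagonal entries of $D_0$ independent centered real variables with variances $g_v$. Expanding the minors shows that averaging over them applies $\prod_v(1+g_v\partial_{X_v}\partial_{Y_v})$. The average is therefore stable.

Use this on a lattice with time step $1/n$. Take off-diagonal blocks $-e^{-(h-|U|/2)/n}$, with the same sign reversal as in $D$. On the diagonal put independent signs, equal to $-1$ with probability $|U|/4n$. Set $X_v=Y_v=0$ at non-integer times.

The block of non-integer times has determinant $\pm1$. Eliminating it leaves, up to signs of rows, the matrix $D$ with discretized marks. Letting $n\to\infty$ shows that $f_\emptyset$ is stable. So is $f_S=\prod_{v\in S}\partial_{X_v}\partial_{Y_v}f_\emptyset$.

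**Eliminating one vertex.** Let $f$ be stable with nonnegative coefficients, and suppose that each monomial contains as many $X$'s as $Y$'s. Write
$$
f=f_{00}+f_{10}X_v+f_{01}Y_v+f_{11}X_vY_v.
$$
We claim that $f_{10}f_{01}\le f_{00}f_{11}$ when the other variables are positive.

Since $f(iX,-iY)=f(X,Y)$, a nonzero $f$ does not vanish when all $X$'s are in the upper half-plane and all $Y$'s are in the lower one. By Hurwitz's theorem this persists in $(X_v,Y_v)$ when the other variables are given positive values. If $f_{01}=f_{11}=0$ the claim is trivial. Otherwise the zero of $f$ in $Y_v$ has
$$
{\rm Im}\,Y_v=\frac{(f_{00}f_{11}-f_{10}f_{01})\,{\rm Im}\,X_v}{|f_{01}+f_{11}X_v|^2},
$$
and the claim follows.

With $X_v=\Delta e^{-2w(v)}$ and $Y_v=\Delta e^{2w(v)}$ we obtain
$$
\inf_{w(v)}f=f_{00}+2\Delta\sqrt{f_{10}f_{01}}+\Delta^2f_{11}\le\big(\sqrt{f_{00}}+\Delta\sqrt{f_{11}}\big)^2\le(1+\Delta)(f_{00}+\Delta f_{11}).
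$$
The polynomial $f_{00}+\Delta f_{11}$ equals $(1+\Delta\partial_{X_v}\partial_{Y_v})f$ at $X_v=Y_v=0$, so it satisfies the same hypotheses. Eliminating all vertices in turn gives
$$
\inf_we^{F_\Delta(S,w)}\le(1+\Delta)^{|\mathbb V|}\sum_{I\subset\mathbb V\setminus S}\Delta^{|I|}Z[S\cup I]. \tag{S7}
$$

### C. Absorbing the extra attraction

Let ${\cal O}=\sum_xe_x$, and define
$$
\varphi(s)={\rm Tr}\,\Pi\big(e^{-(1-s)H}e^{-sH+\Delta{\cal O}}\big)^\beta,\qquad \zeta(\gamma)={\rm Tr}\,\Pi e^{-\beta(H-\gamma{\cal O})}.
$$
We have $e^{\Delta{\cal O}}=\prod_x(1+(e^\Delta-1)e_x)$, and all $Z[\cdot]$ are nonnegative. So for $S=S_\Lambda$ the sum in (S7) is at most $\varphi(0)$.

The operator $H+|U|{\cal O}$ is a constant plus the same real quadratic Hamiltonian for each spin. Expand the evolution generated by $H-\gamma(t){\cal O}$ in a Dyson series around it. Each term of the trace with $\Pi$ is a product of factors $\gamma(t_i)+|U|$ times the square of a real number. The trace is therefore nonnegative and increasing in the function $\gamma(t)\ge-|U|$. This has two consequences.

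First, $0\le\varphi(s)\le\zeta(\sqrt\Delta)$ for $\sqrt\Delta\le s\le1$, because $\varphi(s)$ corresponds to $\gamma(t)\in\{0,\Delta/s\}$. Also, $\varphi$ is entire and $|\varphi|\le e^{C|\mathbb V|}$ on $|s|\le2$. Since $\log|\varphi|$ is subharmonic,
$$
\log\varphi(0)\le(1-\theta)\log\zeta(\sqrt\Delta)+C\theta|\mathbb V|.
$$
Here $\theta<1$ is the harmonic measure of the circle, seen from $0$, in the slit disc $\{|s|<2\}\setminus[\sqrt\Delta,1]$. It tends to $0$ with $\Delta$, as the slit approaches the origin.

Second, $\zeta$ is a power series in $\gamma+|U|$ with nonnegative coefficients. Hölder's inequality gives
$$
\log\zeta(\sqrt\Delta)\le(1-\theta')\log\zeta(0)+\theta'\log\zeta(1),\qquad\theta'=\frac{\log(1+\sqrt\Delta/|U|)}{\log(1+1/|U|)}.
$$
Here $\zeta(0)=Z(\Lambda)$, $\zeta(1)\le e^{C|\mathbb V|}$, and $\theta'\to0$ with $\Delta$. Combining these bounds,
$$
\inf_wF_\Delta(S_\Lambda,w)\le(1-\theta)(1-\theta')\log Z(\Lambda)+C(\Delta+\theta+\theta')|\mathbb V|.
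$$
At $\Delta=\frac12$, together with $F_\Delta\ge2|\mathbb V|\log\Delta$, this shows $\log Z(\Lambda)\ge-C|\mathbb V|$. Inserting this bound for general $\Delta$ proves Proposition 1. ∎

**Remark.** The statement $\theta'\to0$ is the one step that fails at $U=0$.

## II. The large $L$ limit: proof of (i)

### A. Locality and the pressure

Let $G(M)=\log\det(\Delta^2+M^TM)$. The function $\log(\Delta^2+s^2)$ is $\Delta^{-1}$-Lipschitz in $s$. The $\ell^1$ distance between the ordered singular values of two matrices is at most the trace norm of their difference. Hence
$$
|G(M)-G(M')|\le\Delta^{-1}\sum_{v,v'}|M(v',v)-M'(v',v)|. \tag{S8}
$$

Tile $\mathbb V$ by cubes of side $\ell$, leaving $O(\ell L^d)$ single vertices. Discard from $D$ every path that does not stay within one cube. Suppose that $|w(x',t+1)-w(x,t)|\le K(1+|x'-x|)$ for vertices outside $S$. The total weight of paths with $n$ jumps in unit time is at most $C^{n+1}/n!$. By (S8), discarding the paths changes $G(M)$ by at most $C_{K,\Delta}(|\mathbb V|/\ell+\ell L^d)$, for every configuration of marks.

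The remaining matrix is block diagonal, and its blocks are independent. So $F_\Delta$ is a sum over cubes, up to the same error.

Let $\ell^{d+1}p_{\Delta,\ell}(a,A)$ be the contribution of a full cube with $w=at+A\cdot x$. It is convex in $(a,A)$ by the expansion (S4). Cutting a cube of side $\ell\ell'$ in the same way gives $|p_{\Delta,\ell}-p_{\Delta,\ell\ell'}|\le C/\ell$. So $p_{\Delta,\ell}$ converges locally uniformly to a convex function $p_\Delta$.

We identify the vertex $(x,t)$ with the point $(x/L,bt/\beta)$, and a region $\Omega$ of the space-time torus with the set of its vertices. Suppose that the boundary of $\Omega$ has measure zero, that $W_L\to W$ in $C^1(\mathbb T^d\times[0,b])$, and that $W_L(x,0)=W_L(x,b)$ whenever $(x,0)\notin\Omega$. On each cube $LW_L$ is affine up to $o(1)$. Letting $L\to\infty$ and then $\ell\to\infty$ gives
$$
L^{-d-1}F_\Delta(\Omega,LW_L)\to\int_{\Omega^c}p_\Delta(\partial W). \tag{S9}
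$$

Now apply Proposition 1 to $H(a,A)$ with no hole. By convexity and translation invariance, the infimum is attained at $w=0$. The blocks are then those defining $p_{\Delta,\ell}(a,A)$. So every limit point of $|\mathbb V|^{-1}\log{\rm Tr}\,e^{-\beta H(a,A)}$ lies in $[p_\Delta-\varepsilon(\Delta),p_\Delta]$. Hence the limit (3) exists, it is the same for all $b$, and $p_\Delta\downarrow p_U$ as $\Delta\downarrow0$.

Write $p=p_U$. It is finite and convex, and by reflection it is even in each $A_i$. Setting a component $A_i$ to zero therefore does not increase $p$. Moreover
$$
\max(0,2a-C)\le p(a,A)\le2a_++C_A, \tag{S10}
$$
with $C_A$ locally bounded in $A$. The lower bound comes from the empty and full states at $A=0$, and the upper bound from the operator norm.

Let ${\cal M}(\Lambda,b)=\inf_W\int p(\partial W)$, over admissible $W$. The infimum is unchanged if we allow Lipschitz $W$ whose jump $g$ vanishes outside $\Lambda$. To see this, write $W$ as a periodic function plus $\tau g/b$, replace $g$ by ${\rm sign}(g)(|g|-\delta)_+$, and mollify both parts.

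Since $\Psi_U=bp(0,0)-{\cal M}(\Lambda,b)$, it remains to prove
$$
L^{-d-1}\log Z(\Lambda)\to{\cal M}(\Lambda,b). \tag{S11}
$$
The upper bound follows from (S5) and (S9) with $\Omega=\Lambda\times\{0\}$, on letting $\Delta\downarrow0$.

### B. Lower bound

Let $\underline f(b)=\liminf L^{-d-1}\log Z(\Lambda)$. It is Lipschitz in $b$ by (S1). We work along a subsequence realizing it. Fix a small $\eta>0$, set $\Delta=\eta$, and choose $w$ with $F_\Delta(S_\Lambda,w)$ within $1$ of its infimum. Then $F_\Delta(S_\Lambda,w)\le C|\mathbb V|$.

**Step 1: increments of $w$.** For each fixed step $\xi=(y,1)$ with $y\in\mathbb Z^d$, we claim that
$$
\sum_{v,\,v+\xi\notin S_\Lambda}\big(w(v+\xi)-w(v)\big)_+\le C_{\xi,\eta}|\mathbb V|. \tag{S12}
$$
Split $\mathbb V$ into a bounded number of classes in which distinct vertices are at distance at least $n$. Let $J$ be the set of vertices of one class that give a positive term in (S12).

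With probability $e^{-|U||\mathbb V|/4}$ there are no marks. Then the submatrix of $D$ with columns $J$ and rows $J+\xi$ has diagonal entries of modulus at least some $c_\xi>0$. For $n$ large, the moduli of the other entries of each row sum to at most $c_\xi/2$. Its determinant is thus at least $(c_\xi/2)^{|J|}$ in modulus. Keeping this single term of (S4) gives
$$
F_\Delta(S_\Lambda,w)\ge2\sum_{v\in J}\big(w(v+\xi)-w(v)\big)-C|\mathbb V|.
$$
Summing over the classes proves (S12).

**Step 2: smoothing.** Let $\Lambda_s$ be the $s$-neighborhood of $\Lambda$, and let $\Omega_k=\Lambda_{k\eta}\times[-k\eta,k\eta]$, with time taken modulo $b$. Let $\chi*$ denote normalized discrete convolution with a smooth nonnegative bump of radius $\eta$.

By (S12), the function $w_1=\chi*w$ satisfies $w_1(v+\xi)-w_1(v)\le C_\eta$ for $v\notin\Omega_2$ and $|y|\le4d/\eta$. Any vertex outside $\Omega_3$ can be joined to any other by $O(L)$ such forward steps that avoid $\Omega_2$, as follows:

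- If the starting site is outside $\Lambda_{3\eta}$, wait until time $b/2$.
- Move within time $\eta/2$ to a fixed site outside $\Lambda_{3\eta}$.
- Wait there, going round the time circle if needed, and reach the target by the same two moves in the opposite order.

So $w_1$ has oscillation $O(L)$ outside $\Omega_3$. After subtracting a constant from $w$, we have $|w_1|\le C_\eta L$ there.

The functions $W_L=L^{-1}\chi*(w_1\mathbf 1_{\Omega_3^c})$ of the continuous variable are then bounded in $C^2$. A subsequence converges in $C^1$ to a periodic function $W$.

Outside $\Omega_4$ we have $LW_L=\chi*\chi*w$. This is an average of translates of $w$, and the corresponding translates of $S_\Lambda$ lie in $\Omega_4$. Convexity, translation invariance and (S5) give
$$
F_\Delta(\Omega_4,LW_L)\le F_\Delta(S_\Lambda,w)+C\eta\log(1/\eta)L^{d+1},
$$
with $C$ independent of $\eta$. Using (S6), (S9) and $p_\Delta\ge p$, we obtain
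$$
\underline f(b)\ge\int_{\Omega_4^c}p(\partial W)-o(1). \tag{S13}
$$
Here $o(1)\to0$ as $\eta\to0$, locally uniformly in $b$.

**Step 3: making $W$ admissible.** Let $g(x)=W(x,4\eta)-W(x,-4\eta)$. By (S10), the times $|\tau|\le4\eta$ contribute at least $2\int_{\Lambda_{4\eta}^c}g_+-C\eta$ to the integral in (S13).

Keep $W$ on $[4\eta,b-4\eta]$. Append a short interval of length $\tau_0$, during which $W$ changes linearly in time by the amount $\psi g$. Here $0\le\psi\le1$ is Lipschitz, vanishes on $\Lambda_{4\eta}$, and equals $1$ outside $\Lambda_{5\eta}$. By (S10) this interval costs at most $2\int\psi g_++O(\tau_0)$.

The new function has no jump outside $\Lambda_{5\eta}$. Compress its first part so that the total duration is $b-8\eta$, at a cost $O(\tau_0)$, and let $\tau_0\to0$. This gives
$$
\underline f(b)\ge{\cal M}(\Lambda_{5\eta},b-8\eta)-o(1). \tag{S14}
$$

**Step 4: shrinking the hole.** For $s>1$ close to $1$, we claim that
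$$
{\cal M}(\Lambda,b)\le\big(1+C(s-1)\big)\,{\cal M}(s\Lambda,sb). \tag{S15}
$$
Let $W$ be admissible for $(s\Lambda,sb)$. Then $W(sx,s\tau)/s$ is admissible for $(\Lambda,b)$ on the torus of side $1/s$, and its integral of $p\ge0$ is no larger.

For each $i$ in turn, cut this torus along a hyperplane $x_i={\rm const}$ that misses the hole. By averaging, we can choose it so that the integral of $p$ over it is at most $C$ times the total. Insert there a slab of width $1-1/s$, in which the function does not depend on $x_i$. Since setting $A_i=0$ does not increase $p$, (S15) follows.

Finally, take $\eta$ so small that $\Lambda_{5\eta}\subset s\Lambda$. Then (S14) gives $\underline f(sb+8\eta)\ge{\cal M}(s\Lambda,sb)-o(1)$. Let $\eta\to0$, and then $s\to1$ using (S15). We find $\underline f(b)\ge{\cal M}(\Lambda,b)$. This proves (S11), and with it (i). ∎

## III. Weak coupling: proof of (ii)

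### A. An upper bound for complex $U$

We now write $Z_U(\Lambda)$ to show the coupling. Let $W$ be admissible. Put $w(x,t)=LW(x/L,bt/\beta)$ and ${\cal G}_t=\exp\sum_{x,\sigma}w(x,t)n_{x\sigma}$. Since $\Pi{\cal G}_\beta=\Pi{\cal G}_0$,
$$
Z_U(\Lambda)={\rm Tr}\,\Pi\,{\cal G}_\beta e^{-\beta H}{\cal G}_0^{-1}.
$$
The operator ${\cal G}_te^{-tH}{\cal G}_0^{-1}$ is the imaginary-time propagator of ${\cal G}_tH{\cal G}_t^{-1}-\sum_{x,\sigma}\partial_tw\,n_{x\sigma}$. The interaction is unchanged and has norm at most $|U|L^d$. The Hermitian part $h_t$ of the one-body term has hopping $-\frac12\cosh(w(x,t)-w(y,t))$ and diagonal $d-\mu-\partial_tw$. Bounding the norm of the propagator by the Hermitian part of its generator gives
$$
|Z_U(\Lambda)|\le4^{L^d}\exp\Big(\beta|U|L^d+2\int_0^\beta{\rm tr}\,(-h_t)_+\,dt\Big).
$$

Cut space into periodic cubes of side $\ell$ and freeze the coefficients in each. This changes $h_t$ by $O(L^d/\ell+\ell L^{d-1})$ in trace norm. Hence $2\,{\rm tr}(-h_t)_+=L^d\int p_{\rm id}(\partial W)\,dx+o(L^d)$, uniformly in $t$. Let ${\cal M}_{\rm id}=\inf_W\int p_{\rm id}(\partial W)$. We obtain, uniformly for bounded complex $U$,
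$$
L^{-d-1}\log|Z_U(\Lambda)|\le{\cal M}_{\rm id}+b|U|+o(1). \tag{S16}
$$

### B. Weak attraction

The same estimate, applied to $H(a,A)$ with $W=0$, gives $p_U\le p_{\rm id}+|U|$.

For the converse, keep only the event with no marks in $F_\Delta(\emptyset,0)$ for $H(a,A)$. The matrix $D$ is then diagonal in Fourier space. With $h(k)$ the symbol of $h$,
$$
p_\Delta\ge-\frac{|U|}4+\int\frac{d^dk\,d\omega}{(2\pi)^{d+1}}\log\Big(\Delta^2+\big|1-e^{i\omega-h(k)+|U|/2}\big|^2\Big)\ge p_{\rm id}-\frac{|U|}4.
$$
The last step drops $\Delta^2$ and uses Jensen's formula in $\omega$. Thus $|p_U-p_{\rm id}|\le|U|$ for all $(a,A)$, and $|\Psi_U-\Psi_{\rm id}|\le2b|U|$.

### C. Weak repulsion

We use Cartan's estimate [18]. Let $f$ be analytic on $|v|\le2e\varrho$, with $|f(0)|=1$ and $|f|\le K$, and let $0<\delta<1$. Then $\log|f|\ge-\log(15e^3/\delta)\log K$ on $|v|\le\varrho$, outside discs whose radii sum to at most $\delta\varrho$.

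Take $f(v)=Z_{v-U_0}(\Lambda)/Z_{-U_0}(\Lambda)$, $\varrho=2U_0$ and $\delta=\eta/4$. By (S11) and Sec. III B,
$$
L^{-d-1}\log Z_{-U_0}(\Lambda)\ge{\cal M}_{\rm id}-bU_0-o(1).
$$
Together with (S16), this allows $\log K=14\,bU_0L^{d+1}$ for large $L$. Cartan's estimate and (S16) then place $L^{-d-1}\log Z_U(\Lambda)$ within $CbU_0\log(1/\eta)$ of ${\cal M}_{\rm id}$. This holds for all $U\in[0,U_0]$ outside a set of measure at most $\eta U_0$.

For the denominator, $L^{-d-1}\log{\rm Tr}\,e^{-\beta H}$ is within $b|U|+o(1)$ of $bp_{\rm id}(0,0)$. This proves (6). ∎

## IV. The spherical hole: proof of (iii)

In this section $d\ge2$ and $b=2/u$. Lengths are measured in units of $R$, and times in units of $R/k_F$.

### A. Duality between flows and potentials

Let ${\cal W}$ be the set of smooth compactly supported functions on $\mathbb R^d\times[0,b]$ whose jump has compact support in $\mathbb B$. A *flow* is a locally integrable pair $(\rho,j)$, with $\rho\ge0$, such that
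$$
\int(\rho\,\partial_\tau W+j\cdot\nabla W)=0\qquad\text{for all }W\in{\cal W}.
$$
This is the precise meaning of the constraints in (7). At $\rho=0$, the term $|j|^2/\rho$ is $0$ if $j=0$ and $+\infty$ otherwise.

The Legendre transform of ${\cal E}$ is $q(m)=\int\frac{d^dk}{(2\pi)^d}(m-\frac{k^2}2)_+$. For $W\in{\cal W}$ put
$$
m=\tfrac12+\partial_\tau W+\tfrac12|\nabla W|^2,\qquad{\cal J}(W)=\int\big[q(\tfrac12)-q(m)\big].
$$
Pointwise we have
$$
{\cal L}-\rho\,\partial_\tau W-j\cdot\nabla W-\big[q(\tfrac12)-q(m)\big]=\big[q(m)+{\cal E}(\rho)-\rho m\big]+\frac{|j-\rho\nabla W|^2}{2\rho}. \tag{S17}
$$
Both terms on the right are nonnegative. They vanish for $\rho=q'(m)$ and $j=\rho\nabla W$. So ${\cal J}(W)$ is the minimum of $\int({\cal L}-\rho\,\partial_\tau W-j\cdot\nabla W)$ over all pairs $(\rho,j)$.

This expression is affine in $W$, and it is convex and weakly lower semicontinuous in $(\rho,j)$. At $W=0$ its sublevel sets are weakly compact in $L^1_{\rm loc}$, because ${\cal L}\ge0$ grows superlinearly. Under these hypotheses the minimax theorem [19] allows one to exchange the minimum with the supremum over $W$. Hence the minimum in (7) is attained, and
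$$
{\cal S}_d(u)=\sup_{W\in{\cal W}}{\cal J}(W).
$$
By averaging over the orthogonal group, we may take $W$ and the optimal flow to be radial.

The static flow $\rho=\rho_0\mathbf 1_{|x|>1}$, $j=0$ is *not* optimal. Transport it by $x\mapsto x+\delta\sin^2(\pi\tau/b)X(x)$, where $X$ is smooth, compactly supported and equal to $-x$ near the unit sphere. The empty region, where ${\cal L}=q(\frac12)>0$, shrinks at order $\delta$. In the fluid ${\cal L}=O(\delta^2)$, so the action decreases for small $\delta>0$.

### B. Dilute limit of the instanton action

By (i) and (ii), the double limit in (8) equals $\Psi_{\rm id}/[2(k_Fr)^{d+1}]$. After rescaling, this is
$$
\sup_W\int\big[q_{k_F}(0,0)-q_{k_F}(\partial W)\big],\qquad q_{k_F}(a,A)=\tfrac12k_F^{-d-2}\,p_{\rm id}(k_F^2a,k_FA), \tag{S18}
$$
on the torus of side $1/r$ with hole $\mathbb B$. As $k_F\to0$, $q_{k_F}(a,A)\to q(\frac12+a+\frac12|A|^2)$ locally uniformly. Testing with a fixed $W\in{\cal W}$ shows that (S18) is at least ${\cal S}_d(u)-\varepsilon$ for small $k_F$ and $r$.

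For the upper bound we need a nearly optimal flow with bounded density, equal to $(\rho_0,0)$ outside a compact set. Start from the radial optimal flow, and replace it by $(\rho(x/s,\tau),s\,j(x/s,\tau))$ with $s>1$. Then convolve in space with a radial bump of radius less than $s-1$. The result is a flow, and by convexity its action is at most $s^{d+2}{\cal S}_d(u)$.

For this flow the continuity equation gives
$$
\sup_\tau|\rho-\rho_0|\le\int_0^b\big(b^{-1}|\rho-\rho_0|+|\nabla\cdot j|\big)\,d\tau .
$$
The right side and $\int|j|\,d\tau$ are bounded, and tend to $0$ as $|x|\to\infty$. This follows by applying $|\rho-\rho_0|+|j|\le\delta+C_\delta{\cal L}$, valid for every $\delta>0$, to the flow before convolution. Also $\int_0^bj\,d\tau=0$, since this is a smooth radial field with zero divergence.

Let $\psi$ be a radial cutoff going from $1$ to $0$ in a distant shell of unit width. Then
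$$
\tilde\rho=\rho_0+\psi(\rho-\rho_0)-\nabla\psi\cdot\int_0^\tau j\,d\tau',\qquad\tilde j=\psi j
$$
is again a flow. Far away, ${\cal L}$ is comparable to $|\rho-\rho_0|^2+|j|^2$, so the cost of the shell tends to $0$ as it recedes. This is the required flow.

Let ${\cal L}_{k_F}$ be the Legendre transform of $q_{k_F}-q_{k_F}(0,0)$. It vanishes at the lattice equilibrium $(\kappa\rho_0,0)$, where $\kappa\to1$ as $k_F\to0$. Restrict the integral defining $q_{k_F}$ to the centered ball of volume $(2\pi)^d\rho$, and drop the positive part. For bounded $\rho$, uniformly in $(a,A)$, this gives
$$
q_{k_F}(a,A)\ge\rho(\tfrac12+a)-{\cal E}(\rho)+(1-o(1))\,\tfrac12\rho|A|^2 .
$$
Hence ${\cal L}_{k_F}\le{\cal L}+o(1)(1+|j|^2/\rho)$.

By Fenchel's inequality, (S18) is at most $\int{\cal L}_{k_F}(\kappa\tilde\rho,\kappa\tilde j)$. The integrand vanishes outside a fixed compact set. So this is at most ${\cal S}_d(u)+\varepsilon$ for small $k_F$ and $r$, which proves the first half of (8).

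### C. Free fermions in the continuum

Fix a radial $W\in{\cal W}$, and $s<1$ such that its jump is supported in $s\mathbb B$. Define
$$
{\cal J}_<(W)=\int_0^bd\tau\int_{|x\wedge k|\le1}\frac{d^dx\,d^dk}{(2\pi)^d}\Big[\big(\tfrac12-\tfrac{k^2}2\big)_+-\big(m-\tfrac{k^2}2\big)_+\Big].
$$
We claim that
$$
\liminf_{z\to\infty}-z^{-d-1}\log P(sR,T)\ge{\cal J}_<(W). \tag{S19}
$$

As in [3,4], $P=\prod_\ell(P^{(\ell)})^{g_d(\ell)}$, with $g_d(\ell)\sim2\ell^{d-2}/\Gamma(d-1)$. Here $P^{(\ell)}\le1$ is the hole probability for the radial operator
$$
h=-\tfrac12\partial_y^2+\frac{\nu^2-1/4}{2y^2}-\frac{k_F^2}2,\qquad\nu=\ell+\frac d2-1.
$$
We keep only the factors with $\lambda=\nu/z\in[\delta,1]$.

First confine $h$ to $(0,N)$ with Dirichlet conditions. The bounds below are uniform in large $N$, so they pass to the limit $N\to\infty$. Let $\chi$ be the indicator of $y>sR$, and put $w(y,t)=zW(y/R,k_Ft/R)$. As in Sec. III A,
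$$
P^{(\ell)}=\frac{\det(1+\chi\,{\cal U})}{\det(1+e^{-\beta h})},\qquad{\cal U}=e^{w(\cdot,\beta)}e^{-\beta h}e^{-w(\cdot,0)}.
$$
The generator of ${\cal U}$ has Hermitian part $h_t=h-k_F^2(m-\frac12)$. Let $E_1(t)\le E_2(t)\le\dots$ be its eigenvalues.

The norm estimate for $n$ fermions bounds the product of the $n$ largest singular values of ${\cal U}$ by $\prod_{i\le n}e^{-\int E_i\,dt}$. The function $\log(1+e^x)$ is convex and increasing. So Weyl's majorization inequality, followed by Jensen's inequality in $t$, gives
$$
\log\det(1+\chi\,{\cal U})\le\sum_i\log\big(1+e^{-\int E_i\,dt}\big)\le\frac1\beta\int_0^\beta{\rm tr}\log(1+e^{-\beta h_t})\,dt .
$$
In terms of the eigenvalue counting functions ${\sf n}_t$ of $h_t$ and ${\sf n}$ of $h$,
$$
\log P^{(\ell)}\le\int_0^\beta dt\int dE\,\frac{{\sf n}_t(E)-{\sf n}(E)}{1+e^{\beta E}} .
$$

Both counting functions vanish for $E<-Ck_F^2$. Adding a Dirichlet condition beyond the support of $w$ changes each of them by at most one, and the exterior parts then cancel. On the remaining interval, of length $O(R)$, Weyl's law gives
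$$
\log P^{(\ell)}\le z^2\int_0^bd\tau\int_0^\infty dy\int\frac{dk_y}{2\pi}\Big[\big(m-\tfrac{k^2}2\big)_+-\big(\tfrac12-\tfrac{k^2}2\big)_+\Big]+o(z^2).
$$
Here $y$ is rescaled by $R$, $k^2=k_y^2+\lambda^2/y^2$, and the error is uniform in $\lambda\in[\delta,1]$.

In the variables $y=|x|$, $k_y=k\cdot x/|x|$ and $\lambda=|x\wedge k|$, the measure $d^dx\,d^dk/(2\pi)^d$ becomes $\frac{2\lambda^{d-2}}{\Gamma(d-1)}d\lambda\,\frac{dy\,dk_y}{2\pi}$. Summing over $\ell$ and letting $\delta\to0$ proves (S19).

### D. The strict inequality

**Proposition 2.** *There is a radial $W\in{\cal W}$ with ${\cal J}_<(W)>{\cal S}_d(u)$.*

From the definitions,
$$
{\cal J}_<-{\cal J}=\int d\tau\!\int_{|x\wedge k|>1}\!\frac{d^dx\,d^dk}{(2\pi)^d}\Big\{\big(m-\tfrac{k^2}2\big)_+\mathbf 1_{|k|>1}+\Big[\big(\tfrac{k^2}2-m\big)_++\tfrac12|\nabla W|^2\Big]\mathbf 1_{|k|<1}\Big\}. \tag{S20}
$$
We have dropped a term $\partial_\tau W\,\mathbf 1_{|k|<1}$. It integrates to zero, because $|k|<1$ and $|x\wedge k|>1$ force $|x|>1$, where $W$ is periodic.

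Suppose that the proposition is false. Take radial $W_n$ with ${\cal J}(W_n)\to{\cal S}_d(u)$, and let $(\rho,j)$ be an optimal flow. Then (S20) tends to zero, and so does the integral of (S17). The integrands are nonnegative. Along a subsequence, (S17) and the $k$-integral in (S20) therefore tend to zero at almost every $(x,\tau)$.

For $|x|>1$, Eq. (S20) forces $m_n\to\frac12$ and $\nabla W_n\to0$. Then (S17) gives ${\cal L}(\rho,j)=0$, that is, $(\rho,j)=(\rho_0,0)$.

For $|x|<1$, Eq. (S20) forces $\limsup m_n\le1/(2|x|^2)$. Wherever $\rho>0$, Eq. (S17) forces $m_n\to{\cal E}'(\rho)$. Hence $\rho\le\rho_0|x|^{-d}$.

Since $j=0$ outside $\mathbb B$, the mass in $\mathbb B$ is constant in time. The mass in any compact subset of $\mathbb B$ tends to $0$ as $\tau\to0$, and $\rho$ is bounded near the sphere. So the mass in $\mathbb B$ is zero. The optimal flow is then the static one, which contradicts Sec. IV A. ∎

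Fix such a $W$, with $s$ as in Sec. IV C, and set $2c={\cal J}_<(W)-{\cal S}_d(u)$. Since $P(R,T)\le P(sR,T)$, Eq. (S19) proves the last statement of (iii).

### E. Free fermions on the lattice

Let $\alpha(E)=(1+e^{-\beta E})^{-1}$. We apply $\alpha$ to the free one-body Hamiltonian, including $-\mu$, and compress the result to a ball. This defines three operators:

- $\alpha^{\rm con}$, in the continuum, with radius $sR$;
- $\alpha^{\rm lat}$, on $\mathbb Z^d$, with radius $R$;
- $\alpha^{\rm tor}$, on $(\mathbb Z/L)^d$, with radius $R$.

Then $P(sR,T)=\det\alpha^{\rm con}$ and $P_0=(\det\alpha^{\rm tor})^2$. We list the eigenvalues $\alpha_i$ of each operator in increasing order. They lie in $[\frac12e^{-z/u},1]$.

We have ${\rm tr}(1-\alpha^{\rm con})=O(z^d)$. So only $O(z^d)$ eigenvalues of $\alpha^{\rm con}$ are below $\frac14$, and the others contribute $O(z^d)$ to $\log\det\alpha^{\rm con}$.

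**From the continuum to $\mathbb Z^d$.** Suppose $\alpha_i^{\rm con}<\frac14$, and let $f$ be a unit vector in the span of the first $i$ eigenfunctions. At least half of the weight of $\hat f$ lies in $|k|\le k_F$, since $\alpha\ge\frac12$ outside.

Let $n=\lfloor(1-s)R/\sqrt d\rfloor$ and $\hat g(k)=\prod_l(\sin k_l/k_l)^n$. The restriction $\psi$ of $f*g$ to $\mathbb Z^d$ is supported in the ball of radius $R$. By Poisson summation, $\hat\psi=\hat f\hat g$ on $[-\pi,\pi]^d$, up to an error of $L^2$ norm at most $C\pi^{-n}$. For small $k_F$, this error is negligible compared with $e^{-z/u}$ and $e^{-k_Fz}$.

Now $|\hat g|\le1$ everywhere, $\hat g\ge e^{-k_Fz}$ on $|k|\le k_F$, and $\epsilon(k)\le k^2/2$. Therefore
$$
\|\psi\|^2\ge\tfrac14e^{-2k_Fz},\qquad\langle\psi,\alpha^{\rm lat}\psi\rangle\le2\alpha_i^{\rm con}.
$$
The min-max principle gives $\alpha_i^{\rm lat}\le8e^{2k_Fz}\alpha_i^{\rm con}$.

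**From $\mathbb Z^d$ to the torus.** By the Weierstrass theorem, there is a polynomial $Q$, positive on $[-\mu,2d]$, such that on this interval
$$
\Big|\log Q(E)-\frac{2\min(E,0)}{uk_F}\Big|\le k_F^2 .
$$
Then $Q^{\lceil R\rceil}$ is within a factor $Ce^{k_Fz}$ of $\alpha$.

As a function of the lattice Hamiltonian, $Q^{\lceil R\rceil}$ has range at most $\lceil R\rceil\deg Q$. If $r=R/L$ is small enough, depending on $k_F$, its compression to the ball is the same on the torus and on $\mathbb Z^d$. Hence $\alpha_i^{\rm tor}\le Ce^{4k_Fz}\alpha_i^{\rm con}$ whenever $\alpha_i^{\rm con}<\frac14$.

Multiply these $O(z^d)$ inequalities, and bound the remaining eigenvalues of $\alpha^{\rm tor}$ by $1$. We obtain
$$
\tfrac12\log P_0\le\log P(sR,T)+Ck_Fz^{d+1}+O(z^d),
$$
with $C$ independent of $k_F$. By (S19), $\liminf\phi_0\ge{\cal S}_d(u)+2c-Ck_F$. This is at least ${\cal S}_d(u)+c$ for small $k_F$, which completes the proof of (iii). ∎

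## References

[1] M. Dixmerias et al., arXiv:2510.25735.

[2] S. Torquato, A. Scardicchio and C. E. Zachary, J. Stat. Mech. P11019 (2008).

[3] G. Gouraud, P. Le Doussal and G. Schehr, arXiv:2104.08574.

[4] G. Del Vecchio Del Vecchio, P. Le Doussal and G. Schehr, arXiv:2605.05431.

[5] S.-X. Xu, *Asymptotics of the finite-temperature sine kernel determinant*, Commun. Math. Phys. (2025).

[6] A. G. Abanov, arXiv:cond-mat/0504307.

[7] H.-C. Yeh, D. M. Gangardt and A. Kamenev, J. Phys. A 55, 064002 (2022); J. S. Pallister, S. H. Pickering, D. M. Gangardt and A. G. Abanov, arXiv:2405.12651; A. G. Abanov and D. M. Gangardt, arXiv:2412.11686; B. A. Khanikati and A. G. Abanov, arXiv:2608.26640; A. G. Abanov and B. A. Khanikati, arXiv:2611.21581.

[8] N. Kitanine, J. M. Maillet, N. A. Slavnov and V. Terras, J. Phys. A 35, L385 (2002); *Emptiness formation in the XXZ spin chain: a hydrodynamic solution*, arXiv:2612.19162.

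[9] H. Cohn, R. Kenyon and J. Propp, J. Amer. Math. Soc. 14, 297 (2001); R. Kenyon, A. Okounkov and S. Sheffield, Ann. Math. 163, 1019 (2006).

[10] N. Crawford, S. Ng and S. Starr, Commun. Math. Phys. 345, 881 (2016).

[11] N. Hatano and D. R. Nelson, Phys. Rev. Lett. 77, 570 (1996).

[12] R. Blankenbecler, D. J. Scalapino and R. L. Sugar, Phys. Rev. D 24, 2278 (1981); J. E. Hirsch, Phys. Rev. B 28, 4059 (1983); E. H. Lieb, Phys. Rev. Lett. 62, 1201 (1989).

[13] E. H. Lieb and A. D. Sokal, Commun. Math. Phys. 80, 153 (1981); A. W. Marcus, D. A. Spielman and N. Srivastava, Ann. Math. 182, 327 (2015).

[14] C. Rayudu, T. Misawa, A. Zhao and J. Takahashi, arXiv:2609.23942.

[15] L. Gurvits, Electron. J. Combin. 15, R66 (2008); N. Anari and S. Oveis Gharan, arXiv:1702.02937; D. Straszak and N. K. Vishnoi, Proc. STOC (2017).

[16] O. A. McBryan and T. Spencer, Commun. Math. Phys. 53, 299 (1977); T. Koma and H. Tasaki, Phys. Rev. Lett. 68, 3248 (1992).

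[17] M. Hager and J. Sjöstrand, Math. Ann. 342, 177 (2008); H.-Y. Wang, F. Song and Z. Wang, Phys. Rev. X 14, 021011 (2024).

[18] B. Ya. Levin, *Lectures on Entire Functions* (AMS, 1996), Lecture 11.

[19] J.-P. Aubin and I. Ekeland, *Applied Nonlinear Analysis* (Wiley, 1984), Ch. 6, the lopsided minimax theorem.
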